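\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\INR}{\mathrm{INR}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\hd}{\mathsf{h}}
\newcommand{\Nor}{\mathsf{N}}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\bs}{\boldsymbol}

\begin{document}
\title{Nash Region of the Fully Connected $K$-User Gaussian Interference Channel with Noisy Output Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper characterizes the $\eta$-Nash equilibrium ($\eta$-NE) region of the $K$-user Gaussian interference channel with noisy channel-output feedback, for all $K\geqslant2$ and $\eta\geqslant0$. All forward and feedback gains are assumed positive, and a vanishing slack in $\eta$ is allowed. The region is the intersection of the capacity region with a shifted \emph{threat region}, which has a multi-letter description. In explicit terms, a tuple of the capacity region is an equilibrium tuple if no rate is more than $\eta$ below the rate of treating interference as noise. It is not an equilibrium tuple if some rate is more than $\eta+\frac12\log(K-1)$ below that level. The constant $\frac12\log(K-1)$ is the best possible, and for fixed forward gains the gap vanishes with the feedback SNRs. For $K\geqslant3$ and small $\eta>0$, the first condition is never necessary, because feedback lets the other transmitters jam a user with correlated signals.
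\end{abstract}

\section{Introduction}

In a Gaussian interference channel (GIC), several transmitter-receiver pairs share a medium, and each receiver observes a noisy weighted sum of all the inputs. When one designer chooses every code, the object of interest is the capacity region. For two pairs, it is known to within a constant gap without feedback \cite{ETW}, with perfect feedback \cite{ST}, and with noisy feedback \cite{QPEG}. When each pair chooses its own code selfishly, the object of interest is the $\eta$-Nash equilibrium ($\eta$-NE) region. For two pairs, it was approximated by Berry and Tse without feedback \cite{BT}, and by Perlaza, Tandon, Poor and Han with perfect feedback \cite{PTPH}. The latter work points to noisy feedback and to more than two pairs as unresolved cases. For two pairs with noisy feedback, Quintero, Perlaza, Gorce and Poor studied the linear deterministic model \cite{QLD}, and then gave an achievable $\eta$-NE region of the GIC for $\eta\geqslant1$ bit \cite[Theorem~1]{QPGP}. This is the closest earlier result.

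The present paper treats any number $K$ of pairs and any $\eta\geqslant0$, assuming that all forward and feedback gains are positive. Theorem~\ref{ThExact} gives an exact multi-letter description of the $\eta$-NE region, defined with a vanishing slack in $\eta$. Theorems~\ref{ThAch} and~\ref{ThImp} place this region between two subsets of the capacity region that are cut out by explicit thresholds. The thresholds differ by at most $\frac12\log(K-1)$, and this constant is optimal.

Three difficulties appear only when $K\geqslant3$. First, a transmitter hears only the sum of its interferers, so it cannot directly check the code or the power of any one of them. Second, the news of a deviation must spread over a channel that the deviator can disturb. Third, the rate of treating interference as noise is no longer guaranteed. As a result, feedback can lower the worst equilibrium rate of a user. This is a Braess-type paradox, which was found not to occur in the two-user deterministic models of \cite{PTPH,QLD}.

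Several ideas are borrowed. Statistical review followed by punishment is classical in repeated games \cite{Radner}. Punishment by full-power interference was used for spectrum sharing, with Gaussian codebooks, in \cite{EPT}. That opponents can lower a minmax payoff by correlating through their signals is known for finite repeated games \cite{GT,GH}. The pulses used below, which can be forged but not erased, follow integrity codes \cite{Icodes}. The two-step jammer in Appendix~\ref{AppAch} is modeled on the scheme of Lapidoth and Wigger for the multiple access channel \cite{LW}. Appendix~\ref{AppImp} uses Dueck's wringing technique \cite{Dueck}, which was applied to weak cooperation in \cite{NLE}.

\section{Decentralized $K$-User Gaussian Interference Channels with Noisy Channel-Output Feedback}

Let $\mathcal K=\{1,\ldots,K\}$, with $K\geqslant2$. At channel use $t$, receiver $i$ observes
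\begin{equation}
Y_{i,t}=h_{ii}X_{i,t}+J_{i,t}+Z_{i,t},\qquad J_{i,t}=\sum_{k\neq i}h_{ik}X_{k,t}.
\end{equation}
Before channel use $t+1$, transmitter $i$ observes $\overleftarrow Y_{i,t}=\overleftarrow h_{ii}Y_{i,t}+\overleftarrow Z_{i,t}$. All noise terms are independent standard Gaussian variables. \emph{Throughout, all gains $h_{ik}$ and $\overleftarrow h_{ii}$ are positive real numbers.} They may be arbitrarily small. Following \cite{QPGP}, let
\begin{equation}
\SNR_i=h_{ii}^2,\qquad \INR_{ik}=h_{ik}^2,\qquad
\overleftarrow{\SNR}_i=\overleftarrow h_{ii}^2\Big(1+\big(\textstyle\sum_k h_{ik}\big)^2\Big).
\end{equation}
Since transmitter $i$ knows its own inputs, its feedback is equivalent to
\begin{equation}
G_{i,t}=\overleftarrow Y_{i,t}/\overleftarrow h_{ii}-h_{ii}X_{i,t}=J_{i,t}+Z'_{i,t},
\end{equation}
where $Z'_{i,t}$ is Gaussian with variance $\sigma_i^2=1+\overleftarrow h_{ii}^{-2}$. Symbols without a time index denote vectors.

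A \emph{rule} of length $n$ for transmitter $i$ consists of a random \emph{seed} $U$, with values in a standard Borel space, and measurable maps that produce $X_{i,t}$ from $(U,\overleftarrow Y_i^{t-1})$ for $t\leqslant n$. The seeds of different transmitters and the noises are independent. A rule is \emph{admissible} if
\begin{equation}\label{EqPower}
\E\|X_i\|^2\leqslant n
\end{equation}
whatever the other transmitters do. Precisely, \eqref{EqPower} must hold whenever each $J_{i,t}$ is a function of $X_i^{t-1}$ and of a random variable independent of the seed and noises of pair $i$.

A \emph{transmit-receive configuration} $s_i$ specifies a block-length $N_i$, a message $W_i$ uniform on $M_i$ values, an independent random variable $\Omega_i$ known only to pair $i$, an admissible rule of length $N_i$ with seed $(W_i,\Omega_i)$, and a decoder acting on $\Omega_i$ and the outputs of the block. Its rate is $(\log M_i)/N_i$. As in \cite{BT}, a configuration is used block after block with fresh seeds. (If transmission stopped after one block, a pair could escape interference merely by choosing a much longer block than the others.)

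For a profile $s=(s_1,\ldots,s_K)$, let $p_i(s)$ be the largest error probability among the blocks of pair $i$. Given $\epsilon>0$, the profile is \emph{reliable} if $p_i(s)<\epsilon$ for all $i$.

\begin{definition}[Capacity Region]
The region $\cC$ consists of the tuples $R\in\RR_+^K$ such that, for all $\epsilon,\delta>0$, some reliable profile has all its rates within $\delta$ of $R$.
\end{definition}

This is the usual feedback capacity region; see the remark after Lemma~\ref{LemCode}. It is compact, convex, and closed under lowering rates.

\section{Game Formulation}

The game is the $K$-player version of the one in \cite{BT,QPGP}. The players are the pairs, their actions are their configurations, and the utility of player $i$ is
\begin{equation}
u_i(s)=\begin{cases}(\log M_i)/N_i,&\text{if }p_i(s)<\epsilon,\\0,&\text{otherwise.}\end{cases}
\end{equation}

\begin{definition}[$\eta$-Nash Equilibrium]
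A profile $s$ is an $\eta$-NE if $u_i(s_i',s_{-i})\leqslant u_i(s)+\eta$ for every $i$ and every configuration $s_i'$, of any block-length.
\end{definition}

\begin{definition}[$\eta$-NE Region]
For $\eta\geqslant0$, a tuple $R$ belongs to $\cN_\eta$ if, for every $\delta>0$ and all sufficiently small $\epsilon$, some reliable $(\eta+\delta)$-NE has all its rates within $\delta$ of $R$. The region $\cN_\eta^\circ$ is defined in the same way with an $\eta$-NE, that is, without slack in $\eta$.
\end{definition}

The slack is the device used in \cite{BT} to define the region for $\eta=0$, whereas $\cN^\circ_\eta$ corresponds to the region studied in \cite{QPGP}. Both sets are closed, and
\begin{equation}\label{EqSandwich}
\cN_{\eta'}\subseteq\cN^\circ_\eta\subseteq\cN_\eta\subseteq\cC\qquad\text{for }0\leqslant\eta'<\eta.
\end{equation}

\section{Main Results}

\subsection{Exact $\eta$-Nash Equilibrium Region}

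A \emph{threat} $\pi=(\pi_1,\ldots,\pi_K)$ is a tuple of admissible rules of a common length $n$. It need not carry any message. Define
\begin{equation}\label{EqPsi}
\psi_i(p)=\sup\frac1nI(U;Y_i),\qquad v_i(\pi)=\psi_i(1),
\end{equation}
where every $k\neq i$ uses $\pi_k$, and the supremum is over all rules of transmitter $i$, with seed $U$, for which $\E\|X_i\|^2\leqslant np$. The \emph{threat region} $\cV$ is the closure of the set of $v\in\RR^K$ such that $v\geqslant v(\pi)$, componentwise, for some threat $\pi$.

\begin{theorem}\label{ThExact}
Let $K\geqslant2$ and let all gains be positive. For every $\eta\geqslant0$,
\begin{equation}
\cN_\eta=\big\{R\in\cC:\ (R_1+\eta,\ldots,R_K+\eta)\in\cV\big\}.
\end{equation}
Moreover, $\cN_\eta^\circ=\cN_\eta$ for all but countably many $\eta>0$.
\end{theorem}

The proof is in Appendices~\ref{AppLem} and~\ref{AppExact}. The theorem separates reliability from incentives. The code that achieves $R$ and the signals that deter deviations can be designed independently, and no Han--Kobayashi or other structure is required of the code.

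\subsection{Achievable $\eta$-Nash Equilibrium Region}

The rate of treating independent full-power interferers as noise is
\begin{equation}
L_i=\frac12\log\Big(1+\frac{\SNR_i}{1+\sum_{k\neq i}\INR_{ik}}\Big).
\end{equation}
The tuple $L=(L_1,\ldots,L_K)$ belongs to $\cC$.

\begin{theorem}\label{ThAch}
Let all gains be positive and let $\eta>0$.

(a) For every $K\geqslant2$, $\ \{R\in\cC:\ R_i\geqslant L_i-\eta\text{ for all }i\}\subseteq\cN^\circ_\eta$.

(b) If $K\geqslant3$ and $\eta<L_i$, then $\cN_\eta^\circ$ also contains a tuple with $R_i<L_i-\eta$ and $R_k=L_k$ for all $k\neq i$.
\end{theorem}

The proof is in Appendix~\ref{AppAch}. For $K=2$, the region in (a) contains that of \cite[Theorem~1]{QPGP}. Indeed, in the notation of that paper, $a_{2,i}\geqslant\frac12\log_2(1+\SNR_i+\INR_{ij})-\frac12$ and $a_{3,i}+a_{4,i}\leqslant\frac12\log_2(1+\INR_{ij})-\frac12$, so its lower bound on $R_i$ is at least $L_i-\eta$. Its additional upper bounds and its condition $\eta\geqslant1$ are not needed here.

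Part (b) is the paradox mentioned in the introduction. Without feedback, the interferers are independent and pair $i$ can always obtain $L_i$. With arbitrarily noisy feedback and $K\geqslant3$, it cannot.

\begin{corollary}[Efficient Equilibria]
For all $K\geqslant2$, positive gains and $\eta>0$, the region $\cN^\circ_\eta$ contains a Pareto optimal point of $\cC$. If the channel is invariant under permutations of the pairs, it contains a point that attains the feedback sum-capacity.
\end{corollary}
\begin{IEEEproof}
Maximize the sum-rate over $\{R\in\cC:R\geqslant L\}$ and apply Theorem~\ref{ThAch}(a). In the symmetric case, convexity gives a sum-optimal point of $\cC$ with equal rates, and this point dominates $L$.
\end{IEEEproof}

\subsection{Impossibility Region}

If the interferers add coherently, $L_i$ is replaced by
\begin{equation}
L_i^{\mathrm c}=\frac12\log\Big(1+\frac{\SNR_i}{1+(\sum_{k\neq i}h_{ik})^2}\Big)\geqslant L_i-\frac12\log(K-1),
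\end{equation}
where the inequality follows from the Cauchy--Schwarz inequality. Let $\vartheta=\frac12\sum_k\overleftarrow{\SNR}_k$, and let $H_b$ be the binary entropy function. For $\vartheta<1$, put
\begin{equation}
\Delta_i=\frac{\sqrt\vartheta}{2}\sum_{k\neq i}\log\Big(1+\frac{(K-1)\INR_{ik}}{\sqrt\vartheta}\Big)+\frac32H_b(\vartheta^{1/4})+\frac{\vartheta^{1/4}}2\log(K-1).
\end{equation}

\begin{theorem}\label{ThImp}
Let all gains be positive and let $\eta\geqslant0$.

(a) Every $R\in\cN_\eta$ satisfies $R_i\geqslant L_i^{\mathrm c}-\eta$ for all $i$. If $\vartheta<1$, it also satisfies $R_i\geqslant L_i-\Delta_i-\eta$.

(b) Let $K\geqslant3$. Fix the feedback gains and all gains $h_{1k}$ and $h_{k1}$, and let $h_{kl}=\bar h$ for all $k,l\geqslant2$. Then
\[
\lim_{\bar h\to\infty}\ \min\{R_1:R\in\cN_\eta\}=(L_1^{\mathrm c}-\eta)^+ .
\]
\end{theorem}

The proof is in Appendix~\ref{AppImp}. If $h_{1k}=x$ for $k\geqslant2$ and $h_{11}=x^2$, then $L_1^{\mathrm c}\to\infty$ and $L_1-L_1^{\mathrm c}\to\frac12\log(K-1)$ as $x\to\infty$. By (b), no smaller constant can replace $\frac12\log(K-1)$. By (a), the thresholds of Theorem~\ref{ThAch}(a) are exact for $K=2$. They are also asymptotically exact for every $K$ when the forward gains are fixed and the feedback SNRs tend to zero, since then $\Delta_i\to0$.

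\section{Conclusions}

For the $K$-user GIC with positive forward and feedback gains, the $\eta$-NE region has been expressed through the capacity region and the threat region. The threat region has been located to within $\frac12\log(K-1)$ per user, and this constant has been shown to be sharp. With three or more pairs, treating interference as noise no longer determines the lowest equilibrium rates. No single-letter formula is claimed for $\cC$, or for $\cV$ when $K\geqslant3$. Channels in which some cross link or feedback link is absent are not covered.

\appendices

\section{Three Lemmas on Feedback Codes}\label{AppLem}

In the appendices, information is measured in nats and $\hd$ denotes differential entropy. Once its seed is fixed, a rule of transmitter $i$ is a \emph{pure rule}: a measurable map $u:\RR^n\to\RR^n$ with $X_i=u(G_i)$, whose $t$-th coordinate depends only on the first $t-1$ arguments.

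\begin{lemma}\label{LemCode}
Let $R\in\cC$ and $\gamma\in(0,1)$. There exist $n\geqslant1/\gamma$ and, for each $k$, pure rules $c_{k,1},\ldots,c_{k,M_k}$ of length $n$ and a decoder, such that:
\begin{itemize}
\item $|\frac1n\ln M_k-R_k|\leqslant\gamma$, and each error probability is at most $\gamma$ under independent uniform messages;
\item for every $g$, $\|c_{k,m}(g)\|^2=n$, and the first coordinate of $c_{k,m}(g)$ is $m/M_k$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Take a reliable profile with small $\epsilon$ and rates $R'$ close to $R$. Call $n_1$ channel uses a run, where $n_1$ is a common multiple of the block-lengths. By Fano's inequality, a run carries at least $n_1((1-\epsilon)R_k'-H_b(\epsilon))$ nats over link $k$. Use independent, uniformly drawn outer codes over $r$ runs. The runs are then i.i.d., so rates close to $R$ are attained with average error probabilities that vanish as $r\to\infty$.

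Let $n=\lceil(1+\gamma')rn_1\rceil+2$, with $\gamma'>0$ small. Transmitter $k$ first sends $m/M_k$. It then sends the concatenated code, but falls silent if the energy spent on that code would exceed $n-1$. By the law of large numbers, this has vanishing probability. At time $n$ it sends the symbol that brings its total energy to $n$. Finally, fix the outer codes and the variables $\Omega_k$ at values for which the sum of the error probabilities is at most $\gamma$.
\end{IEEEproof}

This proof uses the power constraint only when all pairs follow the code, and it produces rules that meet the constraint surely. Hence admissibility does not change the capacity region.

Fix such an \emph{inner code}. The distance of an input from the codebook of pair $i$ is measured by
\begin{equation}
\Phi_i(x,g)=\min\big\{1,\ \min_m\|x-c_{i,m}(g)\|^2\big\}.
\end{equation}
The next lemma shows that a transmitter that stays close to its codebook can neither send extra information nor save energy.

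\begin{lemma}\label{LemNear}
There is $\Gamma\geqslant1$, depending only on $\gamma$, the inner code and the gains, with the following property. If the other transmitters use any rules of length $n$, and transmitter $i$ uses a rule with seed $U$ and finite expected energy, then
\begin{align}
I(U;Y_i)&\leqslant\ln M_i+\gamma\big(n+\E\|X_i\|^2\big)+\Gamma\,\E\Phi_i(X_i,G_i),\label{EqInfo}\\
\E\|X_i\|^2&\geqslant(1-\gamma)n-\Gamma\,\E\Phi_i(X_i,G_i).\label{EqEnergy}
\end{align}
\end{lemma}
\begin{IEEEproof}
If $\Phi_i(x,g)\leqslant\gamma^2/4$, then $\|x\|\geqslant\sqrt n-\gamma/2$, so $\|x\|^2\geqslant(1-\gamma)n$. This proves \eqref{EqEnergy} for any $\Gamma\geqslant4n/\gamma^2$.

Let $m$ be the index for which $m/M_i$ is nearest to $X_{i,1}$. It is a function of $U$. Put $\Xi=X_i-c_{i,m}(G_i)$. If $\Phi_i(X_i,G_i)<1/(4M_i^2)$, comparing first coordinates shows that $m$ is the minimizing index in $\Phi_i$. Hence, in all cases,
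\begin{equation}\label{EqXi}
\min\{1,\|\Xi\|^2\}\leqslant4M_i^2\,\Phi_i(X_i,G_i).
\end{equation}
Let $Q_m$ be the law of $Y_i$ when transmitter $i$ sends $c_{i,m}(G_i)+\xi$. Here the $\xi_t$ are i.i.d., equal to $0$ with probability $1-\theta=e^{-\gamma/2}$, and otherwise $\Nor(0,2/\gamma)$. Then
\[
I(U;Y_i)\leqslant\ln M_i+I(U;Y_i|m)\leqslant\ln M_i+\E D(P_{Y_i|U}\|Q_m).
\]
The divergence can only grow if $Y_i$ is replaced by the other seeds together with the vectors $O_t=(Y_{i,t},G_{1,t},\ldots,G_{K,t})$, $t\leqslant n$. Given those seeds and $O^{t-1}$, the vector $O_t$ equals a known vector, plus $X_{i,t}b$, plus Gaussian noise. The vector $b$ and the nonsingular noise covariance $\Sigma$ depend only on the gains. With $\omega^2=b^{\mathsf T}\Sigma^{-1}b$, the chain rule bounds the expected divergence by $\sum_t\E D_t$, where
\[
D_t=D\big(\Nor(\omega\Xi_t,1)\,\big\|\,(1-\theta)\Nor(0,1)+\theta\Nor(0,1+2\omega^2/\gamma)\big).
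\]
Keeping only one component of the mixture gives the two bounds
\[
D_t\leqslant\frac\gamma2+\frac{\omega^2\Xi_t^2}2,\qquad
D_t\leqslant\ln\frac1\theta+\frac12\ln\Big(1+\frac{2\omega^2}\gamma\Big)+\frac\gamma4\Xi_t^2 .
\]
Use the first when $\|\Xi\|\leqslant1$ and the second otherwise. For a constant $\Gamma'$,
\[
\sum_tD_t\leqslant\frac{\gamma n}2+\frac\gamma4\|\Xi\|^2+\Gamma'\min\{1,\|\Xi\|^2\}.
\]
Now \eqref{EqInfo} follows from \eqref{EqXi} and $\|\Xi\|^2\leqslant2\|X_i\|^2+2n$.
\end{IEEEproof}

Let $\varphi$ be the $\Nor(0,\sigma_i^2)$ density and let $\bar J=\sqrt n\sum_{k\neq i}h_{ik}$. Define an integrable weight and a functional of pure rules by
\[
w(g)=\prod_{t=1}^n\sup_{|z|\leqslant\bar J}\varphi(g_t-z),\qquad
\ell_i(u)=\int\Phi_i(u(g),g)\,w(g)\,dg .
\]
Note that $\ell_i(c_{i,m})=0$. Suppose that transmitter $i$ uses $u$ and the others use the inner code. Then $|J_{i,t}|\leqslant\bar J$. Given the messages and noises of the other pairs, $G_i$ has density $\prod_t\varphi(g_t-J_{i,t})\leqslant w(g)$. Therefore
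\begin{equation}\label{EqPhiEll}
\E\Phi_i(X_i,G_i)\leqslant\ell_i(u).
\end{equation}

The last lemma shows that another transmitter can estimate $\ell_i(u)$, uniformly in $u$, provided that all the remaining transmitters are silent.

\begin{lemma}\label{LemTest}
Let $j\neq i$ and $\delta>0$. There exist probes $z_1,\ldots,z_\rho\in\RR^n$, a bounded measurable function $f_i\geqslant0$, and a constant $\chi_i$ with the following property. Suppose that transmitter $j$ sends $z_r$ with $r$ uniform, transmitter $i$ uses any pure rule $u$, and all others send zero. Then
\begin{equation}\label{EqTest}
\big|\E f_i(r,G_j)-\chi_i-\ell_i(u)\big|\leqslant\delta .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $C_0$ be the separable Banach space of continuous functions on $\RR^n$ that vanish at infinity. The map $g\mapsto(1-\Phi_i(\cdot,g))w(g)$ is a measurable and integrable map into $C_0$. It can thus be approximated, in the norm $\int\sup_x|\cdot|\,dg$, by finite sums $\sum_r\alpha_r(x)\beta_r(g)$. The $\alpha_r$ may be taken from any dense subspace of $C_0$, and the $\beta_r$ from any set whose span is dense in $L^1(\RR^n)$.

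For $\alpha_r$, take Schwartz functions with compactly supported Fourier transform. Dividing the transform by that of a Gaussian density shows that $\alpha_r(x)=\E\tau_r(h_{ji}x+Z'_j)$ for a bounded function $\tau_r$. For $\beta_r$, take the densities of $h_{ij}z_r+Z'_i$. This is allowed by Wiener's theorem: the translates of an $L^1$ function whose Fourier transform has no zeros span a dense subspace of $L^1$ \cite[Ch.~9]{Rudin}.

Choose an approximation with error at most $\delta$, put $x=u(g)$, and integrate over $g$:
\[
\Big|\int w-\ell_i(u)-\sum_{r=1}^\rho\E\tau_r\big(h_{ji}u(h_{ij}z_r+Z_i')+Z_j'\big)\Big|\leqslant\delta .
\]
The argument of $\tau_r$ is $G_j$ when the probe is $z_r$. With $\bar\tau=\max_r\sup|\tau_r|$, take $f_i(r,y)=\rho(\bar\tau-\tau_r(y))$ and $\chi_i=\rho\bar\tau-\int w$.
\end{IEEEproof}

Applying \eqref{EqTest} to $u=c_{i,1}$ shows that $\chi_i+\delta\geqslant0$.

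\section{Proof of Theorem~\ref{ThExact}}\label{AppExact}

The main step is the following.

\begin{proposition}\label{PropMain}
Let $R\in\cC$, let $\pi$ be a threat, and let $\alpha>0$. For all sufficiently small $\epsilon$, there is a reliable profile $s$, with rates within $\alpha$ of $R$, such that
\[
u_i(s_i',s_{-i})\leqslant\max\{R_i,v_i(\pi)\}+\alpha\qquad\text{for all $i$ and all $s_i'$.}
\]
\end{proposition}

Let $n_0$ be the length of $\pi$. The function $\psi_i$ in \eqref{EqPsi} is finite and nondecreasing. It is concave, because a seed can include a coin that selects one of two rules. Hence there is $\lambda_i\geqslant0$ such that
\begin{equation}\label{EqTangent}
\psi_i(p)\leqslant v_i(\pi)+\lambda_i(p-1)\qquad\text{for all }p\geqslant0 .
\end{equation}

Fix a small $\gamma>0$. Take the inner code of Lemma~\ref{LemCode}, the constant $\Gamma$ of Lemma~\ref{LemNear}, and $\delta=\gamma/\Gamma$. The \emph{monitor} of player $i$ is player $j=i+1$ (mod $K$). Apply Lemma~\ref{LemTest} to each such pair, and let $\bar f$ bound all the $f_i$. Three large integers $a$, $\Lambda$ and $B$ will be chosen, in this order. Put $q=a^{-3}$, $\kappa=q^{K-1}$ and $d=\lceil B^{1/4}\rceil$, and let $B$ be a multiple of $n_0$.

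\subsection{The configurations}

A \emph{pulse of size $a$} is a fresh input drawn uniformly from $\{-a,\ldots,a\}$. Transmitter $j$ \emph{hears} a pulse of that size at time $t$ if $|G_{j,t}|>\sqrt a$. Given the past and all other inputs, a pulse sent by $k\neq j$ is missed with probability at most
\begin{equation}\label{EqMiss}
\frac{2\sqrt a/h_{jk}+1}{2a+1},
\end{equation}
which tends to zero as $a\to\infty$. If nobody transmits, a pulse is heard with probability at most $2e^{-a/(2\sigma_j^2)}$.

A block consists of $\Lambda$ \emph{epochs}. An epoch consists of $B$ \emph{frames}, followed by $d^2$ channel uses of which the first is the \emph{alarm slot}. A frame consists of $n$ \emph{code slots} and $K$ \emph{flag slots}. The block-length is thus $N=\Lambda(B(n+K)+d^2)$. In each epoch, a player is either \emph{cooperating} or \emph{punishing}. All players start each block cooperating. Inputs not specified below are zero.

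\emph{Cooperating.} Player $k$ encodes its message with an outer code of length $\Lambda B$ over $\mathbb Z_{M_k}$, and adds an i.i.d.\ uniform pad contained in $\Omega_k$. The resulting inner messages, one per frame, are i.i.d.\ and uniform. In each frame, the player independently takes one of three roles.
\begin{itemize}
\item With probability $1-2q$, it sends its inner message with the inner code.
\item With probability $q$, it sends a uniformly chosen probe $z_r$ for the player that it monitors.
\item With probability $q$, it is silent in the code slots and then sends a pulse of size $a$ in flag slot $k$.
\end{itemize}
The monitor $j$ of player $i$ gives the frame the score $S=f_i(r,G_j)$ if it sent a probe and heard a pulse in every flag slot $k\notin\{i,j\}$. Otherwise $S=0$. Its test \emph{fails} if the average score of the epoch exceeds $\kappa(\chi_i+3\delta)$. A player whose test fails, or who hears a pulse of size $d$ in the alarm slot, is punishing in all later epochs of the block.

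\emph{Punishing.} Player $k$ fills the first $B(n+K)$ channel uses of the epoch with independent runs of $\pi_k$. It then sends a pulse of size $d$ in the alarm slot.

For large $a$, a cooperating frame has expected energy at most $n+q\max_r\|z_r\|^2+qa^2\leqslant n+K$. A punishing epoch has expected energy at most its length. Both bounds hold given the past and whatever the others do, so the configurations are admissible.

\subsection{Expected scores}

Consider a frame in which all players other than $i$ cooperate. Given the past, player $i$ uses some pure rule $u$ in the code slots, and it may do anything in the flag slots. With probability $\kappa$, its monitor probes and the remaining $K-2$ players are silent. On this event, Lemma~\ref{LemTest} applies. By \eqref{EqMiss}, all the flags are then heard with conditional probability tending to one as $a\to\infty$. Off this event, $S\geqslant0$, so forging flags cannot lower the score. For large $a$, uniformly over the behavior of player $i$,
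\begin{equation}\label{EqScoreLow}
\E[S\mid\text{past}]\geqslant\kappa\big(\chi_i+\ell_i(u)-2\delta\big).
\end{equation}
If player $i$ also cooperates, it uses a codeword with probability $1-2q$. Moreover, a positive score off the above event requires hearing a pulse in an empty slot. Since $\kappa$ decays only polynomially in $a$, for large $a$,
\begin{equation}\label{EqScoreUp}
\E S\leqslant\kappa(\chi_i+\delta+2q\bar f)+2K\bar fe^{-a/(2\sigma_j^2)}\leqslant\kappa(\chi_i+2\delta).
\end{equation}
Fix $a$ so that admissibility, \eqref{EqScoreLow}, \eqref{EqScoreUp} and $2Kq\leqslant\delta$ all hold. Then fix $\Lambda\geqslant\max\{1/\gamma,\bar f/(\kappa\delta)\}$.

\subsection{Reliability}

Suppose first that nobody ever starts punishing. The frames are then i.i.d. After inner decoding and removal of the pad, link $k$ is a memoryless additive channel on $\mathbb Z_{M_k}$ with symbol error probability at most $\gamma+2Kq\leqslant2\gamma$. Its capacity is at least $(1-2\gamma)\ln M_k-\ln2$. As $B\to\infty$, there are therefore outer codes with vanishing error probability and overall rates within $O(\gamma)$ of $R$. The implied constant depends only on $K$ and $R$.

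By \eqref{EqScoreUp} and Chebyshev's inequality, the probability that some test fails tends to zero as $B\to\infty$. So does the probability of a false alarm. The actual system agrees with the one just described unless one of these events occurs. Thus, for every $\epsilon$, the profile is reliable for all large $B$.

\subsection{Deviations}

Let player $i$ use any configuration, with block-length $N'$, rate $R'$, and error probability below $\epsilon\leqslant\frac12$. Consider the first $T=NN'$ channel uses, and let $W$ collect all the seeds of player $i$ in this period. Fano's inequality gives
\begin{equation}\label{EqFano}
(1-\epsilon)R'\leqslant\frac1TI(W;Y_i^T)+H_b(\epsilon).
\end{equation}
Below, a block means a block of length $N$. An epoch has type $\mathsf c$ if all players other than $i$ cooperate, type $\mathsf p$ if they all punish, and type $\mathsf m$ otherwise. In each block, the types occur in the order $\mathsf c,\mathsf m,\mathsf p$. Hence the sequence $\tau$ of all types has entropy at most $2N'\ln(\Lambda+1)$, which is at most $\gamma T$ for large $B$.

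\emph{Epochs of type $\mathsf m$ are few.} In such an epoch, some player sends an alarm. For large $B$, each cooperating player hears it with conditional probability at least $\frac12$, by \eqref{EqMiss} with $d$ in place of $a$. The expected number of these epochs in a block is therefore at most $2K$.

\emph{In epochs of type $\mathsf c$, player $i$ stays near its codebook.} The monitor of $i$ has a failing test in at most one epoch of type $\mathsf c$ per block. If $F$ is the number of frames of type $\mathsf c$ in a block, their total score is thus at most $\kappa(\chi_i+3\delta)F+B\bar f$. Take expectations and compare with \eqref{EqScoreLow}. The expected sum of $\ell_i(u)$ over these frames is at most $5\delta\Lambda B+B\bar f/\kappa\leqslant6\delta\Lambda B$. In each such frame, all other players use the inner code except with probability at most $2Kq\leqslant\delta$. By \eqref{EqPhiEll} and $\Phi_i\leqslant1$, over the whole period,
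\begin{equation}\label{EqSumPhi}
\E\sum_{\text{frames of type }\mathsf c}\Phi_i(X_i,G_i)\leqslant7\delta T.
\end{equation}

\emph{Decomposition of the mutual information.} Cut each epoch into consecutive \emph{pieces}, according to its type. In type $\mathsf c$, the code slots of each frame form a piece. In type $\mathsf p$, each run of $\pi$ forms a piece. Every remaining channel use, in any type, is a \emph{leftover} piece. Let $\phi T$ be the expected number of leftover pieces. For large $B$,
\[
\phi\leqslant K/n+2K/\Lambda+d^2/B\leqslant4K\gamma .
\]
Reveal the type $\tau_e$ to the receiver at the start of epoch $e$. For a piece $b$, let $Y_{i,b}$ and $X_{i,b}$ be its outputs and inputs. Let $U_b$ consist of $W$, the earlier types, and the earlier outputs and feedback of pair $i$. The chain rule gives
\begin{equation}\label{EqChain}
I(W;Y_i^T)\leqslant H(\tau)+\sum_e\ \sum_{\mathsf x\in\{\mathsf c,\mathsf m,\mathsf p\}}\Pr[\tau_e=\mathsf x]\sum_bI(U_b;Y_{i,b}\mid\tau_e=\mathsf x),
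\end{equation}
where $b$ ranges over the pieces of epoch $e$ under type $\mathsf x$.

In a piece that is not leftover, the other players use fresh seeds and only the feedback of that piece. Given the type, player $i$ therefore uses a rule whose seed $U_b$ is independent of those seeds and of the noises in the piece. In the next two bounds, all quantities are conditional on the type. For a run of $\pi$, \eqref{EqTangent} gives
\[
I(U_b;Y_{i,b})\leqslant n_0v_i(\pi)+\lambda_i\big(\E\|X_{i,b}\|^2-n_0\big).
\]
For the code slots of a frame, \eqref{EqInfo} and $\lambda_i$ times \eqref{EqEnergy} give
\[
I(U_b;Y_{i,b})\leqslant n(R_i+\gamma)+\lambda_i\big(\E\|X_{i,b}\|^2-n\big)+\gamma\big((1+\lambda_i)n+\E\|X_{i,b}\|^2\big)+(1+\lambda_i)\Gamma\,\E\Phi_i .
\]
The same multiplier $\lambda_i$ appears in both bounds, which rules out any gain from moving energy between the two phases. These pieces have expected total length $(1-\phi)T$ and expected total energy at most $T$. The terms of the form $\lambda_i(\text{energy}-\text{length})$ thus contribute at most $\lambda_i\phi T$ to \eqref{EqChain}.

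A leftover piece contributes at most $\frac12\ln(1+x)$, where $x$ is the conditional second moment of $\sum_kh_{ik}X_{k,t}$. Over the whole period, this signal has expected energy at most $PT$, with $P=(\sum_kh_{ik})^2$. By Jensen's inequality, the leftover pieces contribute at most $\frac{\phi T}2\ln(1+P/\phi)$. Together with \eqref{EqSumPhi} and $\Gamma\delta=\gamma$, this yields
\[
\frac1TI(W;Y_i^T)\leqslant\max\{R_i,v_i(\pi)\}+(11+8\lambda_i)\gamma+\lambda_i\phi+\frac\phi2\ln\Big(1+\frac P\phi\Big).
\]
The last three terms vanish as $\gamma\to0$, uniformly over deviations and over all large $B$. Choose $\gamma$ small, then $\epsilon$ small in \eqref{EqFano}, and finally $B$ large. This proves Proposition~\ref{PropMain}.

\subsection{End of the proof}

Let $R\in\cC$ with $R+\eta\bs1\in\cV$, and let $\alpha>0$. Choose a threat with $v(\pi)\leqslant R+(\eta+\alpha)\bs1$. The profile of Proposition~\ref{PropMain} is then an $(\eta+3\alpha)$-NE. Hence $R\in\cN_\eta$.

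Conversely, let $R\in\cN_\eta$. Then $R\in\cC$. Let $s$ be a reliable $(\eta+\alpha)$-NE with rates within $\alpha$ of $R$. Running $s$ for a common multiple $n'$ of its block-lengths defines a threat $\pi$. Against $s_{-i}$, successive groups of $n'$ channel uses form a memoryless channel from the seed $U$ of any rule to $Y_i$.

Take a rule that nearly attains $v_i(\pi)$. By replacing it with silence with a small probability, assume that its expected energy is strictly below $n'$. Use a random code with i.i.d.\ letters $U$ over many groups, with the codebook contained in $\Omega_i$. Fall silent if the energy would exceed the block-length. This configuration is admissible, and the last event has vanishing probability. Player $i$ can therefore obtain a utility arbitrarily close to $v_i(\pi)$, so $v_i(\pi)\leqslant R_i+\eta+2\alpha$ for all $i$. Letting $\alpha\to0$ gives $R+\eta\bs1\in\cV$.

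It remains to remove the slack. The sets $\cN_\eta$ are nonempty, because $L\in\cV$ by Lemma~\ref{LemGauss} below. For each $x\in\mathbb Q^K$, the function $\eta\mapsto\operatorname{dist}(x,\cN_\eta)$ is monotone. Outside a countable set of values of $\eta$, all these functions are continuous. At such an $\eta>0$, \eqref{EqSandwich} gives $\operatorname{dist}(x,\cN^\circ_\eta)=\operatorname{dist}(x,\cN_\eta)$ for all rational $x$. The two closed sets are then equal.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{ThAch}}\label{AppAch}

The following lemma bounds the information conveyed through nearly Gaussian interference, even when the interference reacts to the input.

\begin{lemma}\label{LemGauss}
Let all transmitters use rules of length $n$. Let $U$ be the seed of transmitter $i$, and let $\Theta$ collect the seeds and noises of the other pairs. Let $J^*$ be a function of $\Theta$ with independent centered Gaussian coordinates. Put $\nu_t=1+\operatorname{Var}J_t^*$ and $\bar\nu=\frac1n\sum_t\nu_t$, and assume that $\max_t\nu_t\leqslant2\bar\nu$. If $\E\|X_i\|^2\leqslant np$ and $\E\|J_i-J^*\|^2\leqslant n\delta$, with $\delta\leqslant1$, then
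\[
\frac1nI(U;Y_i)\leqslant\frac12\ln(p\,\SNR_i+\bar\nu)-\frac1{2n}\sum_t\ln\nu_t+4\sqrt\delta .
\]
\end{lemma}
\begin{IEEEproof}
Let $U'=(U,\overleftarrow Z_i)$ and $V=J_i+Z_i$. Since $X_{i,t}$ is a function of $(U',V^{t-1})$, and also of $(U',Y_i^{t-1})$,
\[
I(U;Y_i)\leqslant I(U';Y_i)=\hd(Y_i)-\hd(V|U').
\]
Given $(U',\Theta,V^{t-1})$, the law of $V_t$ is $\Nor(J_{i,t},1)$. Compare it with $\Nor(J_t^*,1)$, apply the chain rule, and average over $\Theta$. By convexity of the divergence,
\begin{equation}\label{EqKL}
\E D\big(P_{V|U'}\,\|\,\Nor(0,\operatorname{diag}(\nu_t))\big)\leqslant n\delta/2 .
\end{equation}
The triangle inequality and $\nu_t\geqslant1$ give $\sum_t\E V_t^2/\nu_t\geqslant n(1-2\sqrt\delta)$. Writing out \eqref{EqKL} then gives
\[
\hd(V|U')\geqslant\frac12\sum_t\ln(2\pi e\nu_t)-n\sqrt\delta-n\delta/2 .
\]
Let $\mu_t=\E[V_t|U',V^{t-1}]$. By \eqref{EqKL} and the chain rule, $\sum_t\E\mu_t^2/\nu_t\leqslant n\delta$. Also $\E X_{i,t}V_t=\E X_{i,t}\mu_t$. Hence
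\[
\frac1n\E\|Y_i\|^2\leqslant p\,\SNR_i+\bar\nu(1+\sqrt\delta)^2+2\sqrt{2p\,\SNR_i\,\bar\nu\delta}\leqslant(p\,\SNR_i+\bar\nu)(1+5\sqrt\delta).
\]
The Gaussian upper bound on $\hd(Y_i)$ completes the proof.
\end{IEEEproof}

\subsection{Part (a)}

Let every transmitter send independent standard Gaussian symbols. Lemma~\ref{LemGauss} with $\delta=0$ shows that $L\in\cV$. If $R\in\cC$ and $R\geqslant L-\eta\bs1$, then for $t\in(0,1)$, the formula for $\cN_\eta$ and \eqref{EqSandwich} give
\[
(1-t)R+tL\in\cN_{(1-t)\eta}\subseteq\cN_\eta^\circ .
\]
Let $t\to0$ and recall that $\cN^\circ_\eta$ is closed.

\subsection{Part (b)}

Let $i=1$. It suffices to find a threat with $v_1<L_1$ and $v_k\leqslant L_k+\eta/2$ for $k\neq1$. Indeed, for $\eta'<\eta$ close enough to $\eta$, the tuple $((v_1-\eta')^+,L_2,\ldots,L_K)$ then lies in $\cN_{\eta'}\subseteq\cN^\circ_\eta$, and its first coordinate is below $L_1-\eta$.

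The threat has length two. Let $A_k,B_k$ be independent standard Gaussian variables drawn by transmitter $k$. Fix a small $\rho>0$, and let $\zeta>0$ tend to zero. Write $[x]$ for $x$ clipped to the interval $[-\zeta^{-1/4},\zeta^{-1/4}]$. Every transmitter first sends $A_k$. Transmitters $k\notin\{2,3\}$ then send $B_k$, while
\[
X_{2,2}=\alpha_2A_2+\frac{\zeta\,[G_{2,1}]}{h_{12}h_{21}}+r_2B_2,\qquad
X_{3,2}=\alpha_3A_3-\frac{\zeta\,[G_{3,1}]}{h_{13}h_{31}}+r_3B_3 .
\]
Here $r_k=(1-\alpha_k^2-\zeta^{3/2}/(h_{1k}h_{k1})^2)^{1/2}$ for $k\in\{2,3\}$; put $r_k=1$ otherwise. These rules are admissible, because $(A_k,B_k)$ is independent of $G_{k,1}$.

The signs are chosen so that $G^\circ=G_{2,1}/h_{21}-G_{3,1}/h_{31}$ does not contain $X_{1,1}$. Apart from clipping, the jammers therefore do not relay the signal of their target. Choose
\[
\alpha_3=\frac\rho{h_{13}^2},\qquad\alpha_2=-\frac{\rho+\zeta\operatorname{Cov}(J_{1,1},G^\circ)}{h_{12}^2}.
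\]
Without clipping, the interference at receiver $1$ would be
\[
J_1^*=\sum_{k\geqslant2}h_{1k}A_k,\qquad J_2^*=h_{12}\alpha_2A_2+h_{13}\alpha_3A_3+\zeta G^\circ+\sum_{k\geqslant2}h_{1k}r_kB_k .
\]
These are jointly Gaussian functions of $\Theta$, and they are uncorrelated by the choice of $\alpha_2$. In the notation of Lemma~\ref{LemGauss}, $\nu_1=1+\sum_{k\geqslant2}\INR_{1k}$ and
\[
\nu_2=\nu_1+2\rho\zeta\Big(\frac{h_{23}}{h_{13}h_{21}}+\frac{h_{32}}{h_{12}h_{31}}\Big)+O(\zeta^{3/2}).
\]
Let $F(p)=\ln(p\,\SNR_1+\bar\nu)-\frac12\ln(\nu_1\nu_2)$. This function is concave, and $F(0)\geqslant0$. For some $c>0$,
\[
F(1)=2L_1-\frac{\nu_2-\nu_1}2\Big(\frac1{\nu_1}-\frac1{\SNR_1+\nu_1}\Big)+O(\zeta^2)=2L_1-c\zeta+o(\zeta).
\]

It remains to show that clipping costs only $o(\zeta)$. Take any rule of transmitter $1$ with $\E\|X_1\|^2\leqslant2$. The positive constants $c_1,c_2,\ldots$ below depend neither on this rule nor on $\zeta$. The event
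\[
\mathcal B=\big\{2\max(h_{21},h_{31})\,|X_{1,1}|>\zeta^{-1/4}\big\}
\]
is determined by the seed $U$. Let $\beta=\Pr[\mathcal B]$ and $y=\E[\|X_1\|^2\bs1_{\mathcal B}]$. Then $c_1\beta\zeta^{-1/2}\leqslant y\leqslant2$.

Given a seed outside $\mathcal B$, the variables $G_{2,1}$ and $G_{3,1}$ are Gaussian, with fixed variances and with means at most half the clipping level in absolute value. Hence Lemma~\ref{LemGauss} applies conditionally on $\mathcal B^{\mathsf c}$, with $\delta=O(e^{-c_2/\sqrt\zeta})$. By concavity and $F(0)\geqslant0$,
\[
(1-\beta)I(U;Y_1|\mathcal B^{\mathsf c})\leqslant(1-\beta)F\Big(\frac{1-y/2}{1-\beta}\Big)+o(\zeta)\leqslant F(1-y/2)+o(\zeta)\leqslant F(1)-c_3y+o(\zeta).
\]
If $\beta>0$, the Gaussian bound on the output entropy gives
\[
\beta I(U;Y_1|\mathcal B)\leqslant\beta\ln\big(c_4(1+y/\beta)\big)\leqslant c_5\beta+c_3y/2.
\]
Revealing whether $\mathcal B$ occurs costs at most $H_b(\beta)\leqslant\beta\ln(1/\beta)+\beta$. For small $\zeta$, it follows that
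\[
I(U;Y_1)\leqslant F(1)+\beta\Big(\ln\frac1\beta-\frac{c_6}{\sqrt\zeta}\Big)+o(\zeta)\leqslant F(1)+e^{-c_6/\sqrt\zeta}+o(\zeta).
\]
Thus $v_1\leqslant L_1-c\zeta/2+o(\zeta)<L_1$.

Finally, whatever a transmitter $j\neq1$ does, $X_{k,2}-B_k$ has $L^2$ norm $O(\rho+\zeta^{3/4})$ for each $k\neq j$. Apply Lemma~\ref{LemGauss} with $J^*=\sum_{k\neq j}h_{jk}(A_k,B_k)$. It gives $v_j\leqslant L_j+O(\rho+\zeta^{3/4})$, which is at most $L_j+\eta/2$ for small $\rho$ and $\zeta$.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{ThImp}}\label{AppImp}

\subsection{Part (a)}

By Theorem~\ref{ThExact}, it suffices to bound $v_i(\pi)$ from below for every threat $\pi$, say of length $n$. Let transmitter $i$ ignore its feedback and send i.i.d.\ standard Gaussian symbols. Put $V=J_i+Z_i$, and define $\nu$ by $\hd(V)=\frac n2\ln(2\pi e\nu)$. The input $X_{i,t}$ is independent of $(X_i^{t-1},V^t)$. The conditional entropy power inequality therefore gives
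\[
I(X_i;Y_i)\geqslant\sum_tI(X_{i,t};Y_{i,t}|X_i^{t-1},V^{t-1})\geqslant\sum_t\frac12\ln\Big(1+2\pi e\,\SNR_i\,e^{-2\hd(V_t|V^{t-1})}\Big).
\]
The summand is convex in $\hd(V_t|V^{t-1})$, so
\begin{equation}\label{EqEPI}
v_i(\pi)\geqslant\frac12\ln(1+\SNR_i/\nu).
\end{equation}
Since $\nu\leqslant\frac1n\E\|V\|^2\leqslant1+(\sum_{k\neq i}h_{ik})^2$, this proves $v_i(\pi)\geqslant L_i^{\mathrm c}$.

Now let $\vartheta<1$. The noise $Z_i$ is independent of all inputs. Write it as $\sum_{k\neq i}Z^{(k)}$, with independent white Gaussian terms of variance $1/(K-1)$. Put $V^{(k)}=h_{ik}X_k+Z^{(k)}$ and $\bs V=(V^{(k)})_{k\neq i}$, so that $V=\sum_{k\neq i}V^{(k)}$. Let $\TC$ denote total correlation across the index $k$, that is, the divergence of the joint law from the product of its marginals.

Compare the system with the one in which each $\overleftarrow Y_k$, $k\neq i$, is replaced by independent standard Gaussian noise. By the chain rule, the divergence between the two laws of the seeds and of these feedback signals is at most $\frac12\sum_{k\neq i}\overleftarrow h_{kk}^2\E\|Y_k\|^2\leqslant n\vartheta$. In the second system, the $V^{(k)}$ are independent. By data processing, $\TC(\bs V)\leqslant n\vartheta$.

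For a set $\cS$ of times and $t\notin\cS$, conditioning reduces entropy, so
\[
\TC(\bs V_{\cS\cup\{t\}})\geqslant\TC(\bs V_\cS)+\TC(\bs V_t|\bs V_\cS).
\]
Starting from the empty set, add times for as long as the last term can be made to exceed $\sqrt\vartheta$. This ends with $|\cS|\leqslant n\sqrt\vartheta$ and $\TC(\bs V_t|\bs V_\cS)\leqslant\sqrt\vartheta$ for all $t\notin\cS$.

Fix $t\notin\cS$. Let $\nu_t=1+\sum_{k\neq i}\INR_{ik}\E X_{k,t}^2$ and $p=\vartheta^{1/4}$. Let $P_t$ be the law of $V_t-\E[V_t|\bs V_\cS]$. Its second moment is at most $(K-1)\nu_t$. Let $Q_t$ be the law of the same expression when the $V_t^{(k)}$ are redrawn independently from their conditional laws given $\bs V_\cS$. Its second moment is at most $\nu_t$.

By Pinsker's inequality, $P_t$ and $Q_t$ are within $p$ in total variation. Hence $P_t=(1-p)P'+pP''$ for probability laws $P'$ and $P''$ with $(1-p)P'\leqslant Q_t$. Their second moments are at most $\nu_t/(1-p)$ and $(K-1)\nu_t/p$, respectively. Revealing the component costs at most $H_b(p)$, so
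\[
\hd(V_t|\bs V_\cS)\leqslant\hd(P_t)\leqslant\frac12\ln(2\pi e\nu_t)+\frac32H_b(p)+\frac p2\ln(K-1).
\]
Let $\bs X=(X_k)_{k\neq i}$. Since $x\ln(1+c/x)$ increases in $x$, the Gaussian entropy bound gives
\[
I(\bs X;\bs V_\cS)\leqslant\frac{n\sqrt\vartheta}2\sum_{k\neq i}\ln\Big(1+\frac{(K-1)\INR_{ik}}{\sqrt\vartheta}\Big).
\]
Combining these bounds with $\nu_t\geqslant1$ and Jensen's inequality,
\[
\frac n2\ln\nu=I(\bs X;V)\leqslant I(\bs X;\bs V_\cS)+\sum_{t\notin\cS}\big(\hd(V_t|\bs V_\cS)-\hd(Z_{i,t})\big)\leqslant\frac n2\ln\Big(1+\sum_{k\neq i}\INR_{ik}\Big)+n\Delta_i .
\]
Substitution in \eqref{EqEPI} gives $v_i(\pi)\geqslant L_i-\Delta_i$.

\subsection{Part (b)}

The lower bound on the limit is part (a). For the upper bound, fix $\theta\in(0,1)$ and a large $n$, and consider the following threat. Transmitter $1$ is silent. Transmitter $2$ draws $A\sim\Nor(0,I_n)$ and quantizes it to a point $\widehat A$ of a finite subset of the ball of radius $\sqrt n$, with $\E\|A-\widehat A\|^2\leqslant3$. This is possible because $\E(\|A\|-\sqrt n)^2\leqslant2$. The quantization points have distinct labels in $[0,\sqrt\theta]$.

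At time $1$, transmitter $2$ sends the label of $\widehat A$ and the others are silent. Each transmitter $k\geqslant3$ takes the point $\widehat A^{(k)}$ whose label is nearest to $G_{k,1}/\bar h$. Put $\widehat A^{(2)}=\widehat A$. For $t\geqslant2$ and $k\geqslant2$,
\[
X_{k,t}=\sqrt{1-\theta}\,\widehat A^{(k)}_t+\sqrt\theta\,B_{k,t},
\]
where the $B_k\sim\Nor(0,I_n)$ are independent. Each expected energy is at most $\theta+(1-\theta)n+\theta(n-1)=n$, so the rules are admissible.

Let transmitter $1$ use any rule with $\E\|X_1\|^2\leqslant n$. By Chebyshev's inequality, $\Pr[\widehat A^{(k)}\neq\widehat A]\to0$ as $\bar h\to\infty$, uniformly over such rules. Take $J^*=\sum_{k\geqslant2}h_{1k}(\sqrt{1-\theta}A+\sqrt\theta B_k)$. For large $\bar h$, $\E\|J_1-J^*\|^2$ is at most a constant $C$ that does not depend on $n$. For $n\geqslant C$, Lemma~\ref{LemGauss} gives
\begin{equation}\label{EqV1}
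v_1\leqslant\frac12\ln\Big(1+\frac{\SNR_1}{1+(1-\theta)(\sum_{k\geqslant2}h_{1k})^2}\Big)+4\sqrt{C/n}.
\end{equation}

Next, let a transmitter $k\geqslant2$ use any rule with seed $U$ and $\E\|X_k\|^2\leqslant n$. As $\bar h\to\infty$ with $n$ and $\theta$ fixed, $\hd(Y_{k,t})\leqslant\ln\bar h+O(1)$. Since $K\geqslant3$, there is a transmitter $l\notin\{1,k\}$. Its fresh term $\bar h\sqrt\theta B_{l,t}$ gives $\hd(Y_{k,t}|U,Y_k^{t-1})\geqslant\ln\bar h-O(1)$ for $t\geqslant2$. Also $\hd(Y_{k,1}|U)\geqslant\hd(Z_{k,1})$. Hence $v_k\leqslant\frac1n\ln\bar h+O(1)$.

To see that $v\in\cC$, use time division, and give a fraction $2/n$ of the time to each pair $k\geqslant2$. Such a pair obtains $\frac1n\ln(1+\bar h^2)$, which exceeds $v_k$ for large $\bar h$. Pair $1$ obtains at least $(1-2K/n)\frac12\ln(1+\SNR_1)$, which exceeds the right side of \eqref{EqV1} for large $n$. Thus $v\in\cC$, and Theorem~\ref{ThExact} shows that the tuple with coordinates $(v_k-\eta)^+$ belongs to $\cN_\eta$. Letting $\bar h\to\infty$, then $n\to\infty$, and then $\theta\to0$ completes the proof.\hfill$\blacksquare$

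\end{document}
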